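# Symmetry and the Long-Range Performance of Motion Primitive Libraries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Symmetries allow an arbitrarily long trajectory to be described by a few motion primitives. We determine what this restriction costs. We consider controllable systems with a noncompact connected Lie symmetry group, compact constraints on the remaining states and on the controls, a positive invariant stage cost, and free final time. A plan consists of a bounded number of phases, each of which is a short maneuver or a run of a periodic motion (gait) from a finite library. Our contribution is threefold. Firstly, the factor by which plans exceed the optimal cost, up to an additive constant, is either infinite or equal to the ratio of two finite-dimensional convex sets. It is finite once the library contains finitely many gaits prescribed by the group. Secondly, this factor can be brought arbitrarily close to one for every system if and only if a rotation group attached to the symmetry has closed orbits. In that case $O(\varepsilon^{-(r-1)/2})$ gaits give the factor $1+\varepsilon$, where $r$ depends only on the group. The exponent is sharp for matrix groups. Thirdly, Model Predictive Control (MPC) with a fixed number of phases inherits the upper bounds for all initial states. The method also shows that, on every noncompact connected Lie group, one convex body determines the value function up to asymptotic equivalence.

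## 1 Introduction

Model Predictive Control (MPC) with a terminal equality constraint has to predict the whole way to the target. With a standard discretization, the number of decision variables in its Optimal Control Problem (OCP) therefore grows with the distance to be covered. Symmetry offers a way out. A motion along the symmetry group, called a trim, can be followed for any length of time at the expense of one variable. Frazzoli, Dahleh and Feron [14] built motion planners from finite libraries of trims and connecting maneuvers.

Flaßkamp, Ober-Blöbaum and Worthmann [13] combined this idea with MPC. For the mobile robot, they showed that the three trims *turn–move–turn* give feasibility from every initial state, and they proved convergence of the closed loop. They left open how performance depends on the library, and how the approach extends to other systems. Later work has treated local stabilization of nonholonomic systems [10, 19] and turnpike properties of trims [12]. The number of switches needed for controllability, regardless of cost, has been studied since Lowenthal [22]. These results do not say whether a bounded number of primitives can be nearly optimal at all distances.

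The closest earlier results concern invariant metrics. Pansu [24] showed that such a metric on a nilpotent group is asymptotically determined by a norm on the abelianization. Breuillard [5] extended this to groups of polynomial growth. Abels and Margulis [1] treated reductive groups by means of the Cartan projection. For solvable groups of exponential growth, Le Donne, Pallier and Xie [20] treated Riemannian metrics on Heintze and Sol-type groups, and Levitin [21] treated a class of Riemannian metrics in higher rank. The errors in [1, 20, 21] are bounded, whereas ours are only sublinear. We are not aware of a result that covers all connected Lie groups, even for Riemannian metrics.

In this paper we allow any noncompact connected Lie group. We assume controllability, compact constraints on the controls and on the states outside the group, a positive invariant stage cost, and free final time. The dynamics may be nonlinear and irreversible. Besides trims, libraries may contain gaits, that is, motions which are periodic up to symmetry. We attach to the group a Euclidean space of *drift vectors*, to the system a convex body $P$ in this space, and to a library $F$ a convex set $P_F\subseteq P$. The results are as follows.

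- The long-range performance ratio of $F$ is either infinite or equal to the least $\rho$ with $P\subseteq\rho P_F$. It is finite once $F$ contains certain gaits prescribed by the group (Theorem 12).
- Ratios arbitrarily close to one are attainable for all systems exactly when the group has *closed rotation orbits*. This holds for identity components of real algebraic groups and fails for the Mautner group. When it holds, the exponent of the library size depends on the group only, and it is sharp for matrix groups (Theorem 16).
- Two systems with the same group have asymptotically equal value functions exactly when their bodies $P$ agree (Theorem 17).
- If the ratio of $F$ is finite, MPC with a fixed number of phases is globally feasible and reaches the target in finite time. Up to an additive constant, it achieves any factor above that ratio (Theorem 19).

The key step is a rearrangement principle. We cut an optimal motion into a fixed number of pieces and replace each piece by a few gaits with the same drift. Repairing every piece separately could cost as much as the motion itself. Carathéodory's theorem lets us concentrate the repairs at a few places, where they become cheap because the errors lie in distorted subgroups. Subdividing and repairing central errors is a known technique for nilpotent groups, see [3, Lemma 2.4]. The convexity argument handles errors that are not central.

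The paper is organized as follows. Section 2 introduces gaits and plans, and Section 3 constructs the drift space. Section 4 proves the rearrangement principle, which is applied to optimal control in Section 5 and to MPC in Section 6. Two auxiliary lemmata are proved in the appendix.

## 2 Gaits and Motion Plans

Let $G$ be a noncompact connected Lie group with Lie algebra $\mathfrak g$. We write $|g|$ for the distance from $e$ to $g$ in a fixed left-invariant Riemannian metric. The state is $x=(g,y)$, where $y$ is called the shape, and the dynamics are
$$\dot g=g\,\xi(y,u),\qquad \dot y=f(y,u),\qquad (y,u)\in Y\times U. \tag{1}$$
Here $Y$ is a compact subset of a manifold and $U\subset\mathbb R^m$ is compact. The maps $\xi$ and $f$ are continuous, $\xi$ takes values in $\mathfrak g$, and $f$ is locally Lipschitz in $y$. The stage cost $\ell:Y\times U\to(0,\infty)$ is continuous.

A *motion* is a solution of (1) on an interval $[0,T]$, together with its measurable control. Its *displacement* is $g(0)^{-1}g(T)$ and its *cost* is $\int_0^T\ell\,\mathrm dt$. We fix a family of motions of duration at most one, called *maneuvers*, which is closed under left translations and under restriction to subintervals. One may take all motions of duration at most one.

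**Assumption 1 (Controllability).** For every $R$ there is a number $m_R$ such that, whenever $|g|\le R$ and $y,y'\in Y$, at most $m_R$ maneuvers steer $(e,y)$ to $(g,y')$.

By a *system* we mean all these data, with Assumption 1 satisfied. The letter $C$ denotes constants that may change from line to line, and $\asymp$ means equality up to constant factors. A motion with displacement $g$ and cost $c$ satisfies $|g|\le Cc$. Conversely, cutting a geodesic into unit pieces shows that
$$(e,y)\text{ can be steered to }(g,y')\text{ at cost at most }C(1+|g|). \tag{2}$$

**Definition 2 (Gait and Plan).** A *gait* is a solution of (1) on $\mathbb R$ for which $(y,u)$ has a period $T>0$. Its displacement $h$ and cost $c$ are those over $[0,T]$. A *trim* is a gait with constant $(y,u)$. A *library* $F$ is a finite set of gaits. A *phase* is a maneuver, or a left translate of the restriction of a gait in $F$ to a compact interval of any length. A *plan* is a concatenation of phases.

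Running a gait for $m$ periods gives the displacement $h^m$. By (2), every element of $G$ is the displacement of some gait.

Fix the target $x^\star=(e,y^\star)$. Let $V(x)$ be the infimal cost of motions from $x$ to $x^\star$. Let $V_S(x)$ be the infimal cost of plans from $x$ to $x^\star$ with at most $S$ phases.

**Definition 3 (Performance Ratio).** The *performance ratio* $\rho(F)\in[1,\infty]$ is the infimum of all $\rho$ for which there are $S$ and $C$ with
$$V_S(x)\le\rho V(x)+C\qquad\text{for all }x\in G\times Y.$$

**Example 4 (Mobile Robot).** The robot $\dot x_1=u_1\cos x_3$, $\dot x_2=u_1\sin x_3$, $\dot x_3=u_2$ has the form (1), with $G=SE(2)$ and $Y$ a point. Every constant control generates a trim.

Whenever $Y$ is a point and piecewise constant controls reach all of $G$, we may use constant controls as maneuvers. Indeed, the compact sets reached by $1,2,\dots$ maneuvers exhaust $G$. By Baire's theorem one of them has interior points, and finitely many of its translates cover any compact set. This gives Assumption 1. If $U$ is finite, a plan is then described by $O(S)$ discrete and real variables.

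## 3 Symmetry and Drift

### 3.1 Structure of the Symmetry Group

Write $G=\tilde G/\Gamma$, where $\tilde G$ is simply connected and $\Gamma$ is discrete and central. We lift the metric to $\tilde G$. The length of an element of any quotient of $\tilde G$ is the least length of its lifts.

Let $\mathfrak r$ be the solvable radical of $\mathfrak g$. Call $X\in\mathfrak r$ *contracted* if $\operatorname{Ad}(h^m)X\to0$ for some $h\in\tilde G$. The contracted vectors form an $\operatorname{Ad}$-invariant set, so they span an ideal $\mathfrak e$. Since $\tilde G$ acts trivially on $\mathfrak r/[\mathfrak g,\mathfrak r]$, we have $\mathfrak e\subseteq[\mathfrak g,\mathfrak r]$. Hence $E=\exp\mathfrak e$ is a closed, simply connected, nilpotent normal subgroup. This is the exponential radical, studied in [8, 16, 23].

All eigenvalues of $\operatorname{Ad}(h)$ on $\mathfrak r/\mathfrak e$ have modulus one. A nontrivial representation of a noncompact simple Lie algebra has a nonzero real weight. So the noncompact simple Levi factors act trivially on $\mathfrak r/\mathfrak e$, and
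$$\tilde G/E=Q\times H.$$
Here $H$ is simply connected and semisimple without compact factors. The group $Q$ is simply connected, has a compact Levi subgroup $L$, and all its adjoint eigenvalues have modulus one. We use three known facts about these factors.

**(F1) Nilshadow** ([11, Chapter III], see also [5, Section 3]). There are a simply connected nilpotent Lie group $N$, a torus $\Theta$, an action of $W_1=\Theta\times L$ on $N$ by automorphisms, and a $W_1$-invariant homomorphism $\tau:N\to\Theta$ with dense image such that
$$Q=\{(x,\tau(x),\kappa):x\in N,\ \kappa\in L\}\subseteq N\rtimes W_1 .$$

Let $N=N_1\supseteq N_2\supseteq\cdots$ be the lower central series. For $j\ge2$, $\tau$ is trivial on $N_j$, so $N_j$ is a normal subgroup of $Q$. The group $Q$ acts on $N$ transitively, with compact stabilizer, by isometries of a $W_1$-invariant left-invariant metric. Hence
$$1+|(x,\tau(x),\kappa)|\asymp1+|x|_N, \tag{3}$$
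and the same holds modulo $N_j$.

Give $\mathfrak v=N/N_2$ a $W_1$-invariant inner product. Then $Q$ acts transitively on $\mathfrak v$ by isometries $p\mapsto v(g)+\theta(g)p$. We call $v(g)\in\mathfrak v$ the *translation part* and $\theta(g)\in W_1$ the *rotation* of $g$. The rotations form the dense subgroup $\tau(N)\times L$ of $W_1$.

**(F2) Cartan projection** (see [2, 18]). Let $Z$ be the center of $H$, and let $K$ be the preimage of a maximal compact subgroup of $H/Z$. Let $\mathfrak a$ be a corresponding Cartan subspace, with closed Weyl chamber $\mathfrak a^+$ and Weyl group $W_2$. The Cartan projection $a:H\to\mathfrak a^+$ is defined by $g\in K\exp(a(g))K$. The norm $\|a(g)\|$ is the distance from $K$ to $gK$ in the symmetric space $H/K$. Moreover, $a(gg')\in\operatorname{conv}W_2(a(g)+a(g'))$, and $a(g^m)/m$ converges.

Since $K/Z$ is compact, there is a compact set $B=B^{-1}\subseteq K$ such that, for every $g\in H$ and $w\in W_2$,
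$$g=k\,z\exp(w\,a(g))\,k'\qquad\text{with }k,k'\in B,\ z\in Z. \tag{4}$$

**(F3) Rotation number** ([15], [7, Section 7]). There is a continuous map $q:H\to\mathbb R^s$, $s\ge0$, such that $q(gg')-q(g)-q(g')$ is bounded. It is additive on commuting elements and vanishes on $\exp\mathfrak a$. It maps $Z$ onto a lattice, with finite kernel.

In particular, $q(z)=q(g)+O(1)$ in (4).

Let $J\subseteq\tilde G$ be the preimage of $N_2$, and put
$$G_0=\tilde G/J=(Q/N_2)\times H .$$
Consider an element of $G_0$ with translation part $v$ and second component $kz\exp(a)k'$, where $k,k'\in B$, $z\in Z$ and $a\in\mathfrak a$. By (3) and (F3), its length is at most
$$C\,(1+\|v\|+\|q(z)\|+\|a\|). \tag{5}$$

### 3.2 Drift Vectors and Drift Bodies

On $G_0$, and hence on $\tilde G$, define
$$\tilde\mu=(v,q,a)\in\mathfrak v\oplus\mathbb R^s\oplus\mathfrak a .$$
The compact group $W=W_1\times W_2$ acts orthogonally on this space, and trivially on $\mathbb R^s$.

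An element $\gamma\in\Gamma$ commutes with a transitive group of isometries of $\mathfrak v$. It therefore acts on $\mathfrak v$ as a translation by a $W_1$-fixed vector. Its component in $H$ is central. Thus $\tilde\mu(\gamma)$ is fixed by $W$, and $\tilde\mu(\gamma g)=\tilde\mu(\gamma)+\tilde\mu(g)$.

**Definition 5 (Drift Space).** The *drift space* $\mathfrak d$ is the orthogonal complement of $\tilde\mu(\Gamma)$. Projecting $\tilde\mu$ orthogonally gives a map $\mu:G\to\mathfrak d$. The *drift rank* $r$ is $\dim\mathfrak d$ minus the largest dimension of a $W$-orbit in $\mathfrak d$.

| $G$ | $\mathfrak d$ | $W$ acts by | $r$ |
|---|---|---|---|
| $SE(n)$ | $\mathbb R^n$ | rotations | $1$ |
| $SE(2)\times\mathbb R$ | $\mathbb R^3$ | rotations about one axis | $2$ |
| simply connected nilpotent | $\mathfrak g/[\mathfrak g,\mathfrak g]$ | the identity | $\dim\mathfrak d$ |
| $\mathrm{Sol}$ | $\mathbb R$ | the identity | $1$ |
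| $SL_n(\mathbb R)$ | traceless diagonal matrices | permutations | $n-1$ |

**Lemma 6.**

1. $\|\tilde\mu(g)\|\le C(1+|g|)$ on $\tilde G$, and $\|\mu(g)\|\le C(1+|g|)$ on $G$.
2. $\mu(g_1\cdots g_d)$ lies within $Cd$ of $\sum_j\operatorname{conv}W\mu(g_j)$.
3. The *drift* $\lambda(h)=\lim_{m\to\infty}\mu(h^m)/m$ exists, and so does $\tilde\lambda(h)=\lim\tilde\mu(h^m)/m$ on $\tilde G$. The $\mathfrak v$-component of $\tilde\lambda(h)$ is the orthogonal projection of $v(h)$ onto the fixed space of $\theta(h)$.
4. For every $p\in\mathfrak d$ there is $g\in G$ with $|g|\le C(1+\|p\|)$ and $\operatorname{dist}(\mu(g),Wp)\le C$.

*Proof.* The first three assertions follow from (F2), (F3) and $v(gg')=v(g)+\theta(g)v(g')$. For the last one, write $p=(v,q_0,a)$ and choose $z\in Z$ with $q(z)=q_0+O(1)$. Take an element of $G_0$ with translation part $v$ and second component $z\exp a$. Apply (5), lift it to $\tilde G$, and project to $G$. ∎

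**Definition 7 (Drift Bodies).** Let $P_\infty$ be the set of limits of $\mu(g_i)/c_i$ over sequences of motions with displacements $g_i$ and costs $c_i\to\infty$. The *drift body* of the system is
$$P=\operatorname{conv}(\{0\}\cup WP_\infty).$$
The *velocity* of a gait with displacement $h$ and cost $c$ is $\lambda(h)/c$. For a library $F$, let $P_F$ be the convex hull of $0$ and the $W$-orbits of its velocities. For convex sets containing $0$ we write
$$[P:P']=\inf\{\rho>0:P\subseteq\rho P'\}.$$

The set $P_\infty$ is compact, and $P_F\subseteq P$. The definition of $P$ follows that of the limit norm in [5, 24].

**Lemma 8.** The origin is an interior point of $P$. Uniformly over motions with displacement $g$ and cost $c\to\infty$,
$$\operatorname{dist}(\mu(g),cP)=o(c). \tag{6}$$

*Proof.* If (6) failed, some limit of $\mu(g)/c$ would lie outside $P$. For a unit vector $p$ and large $t$, Lemma 6(4) and (2) give a motion with $\mu(g)\in tWp+O(1)$ and cost between $t/C$ and $Ct$. Letting $t\to\infty$ along a subsequence shows that $p/C\in P$. ∎

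## 4 Rearrangement of Motions

We first work in $G_0$, where any word with the right total drift can be completed cheaply.

**Lemma 9 (Turning).** There is $C_0$, and for every $\sigma\in(0,1)$ there is $C_\sigma$, with the following property. Given $d\ge1$, $g,h_1,\dots,h_d\in G_0$ and $w_1,\dots,w_d\in W$, we can write $g=b_0h_1b_1\cdots h_db_d$ with
$$\sum_j|b_j|\le C_0\Big\|\tilde\mu(g)-\sum_jw_j\tilde\mu(h_j)\Big\|+C_0\,\sigma\sum_j|h_j|+C_\sigma d .$$

*Proof.* The two factors of $G_0$ can be treated separately.

In $Q/N_2$, fix a finite set whose rotations are $\sigma$-dense in $W_1$ for the operator norm on $\mathfrak v$. Choose $b_0,\dots,b_{d-1}$ successively from this set so that the rotation of $b_0h_1\cdots b_{j-1}$ is within $\sigma$ of $w_j$. Then $g'=b_0h_1\cdots b_{d-1}h_d$ satisfies
$$\Big\|v(g')-\sum_jw_jv(h_j)\Big\|\le C\sigma\sum_j|h_j|+C_\sigma d .$$
The translation part of $b_d=g'^{-1}g$ has norm $\|v(g)-v(g')\|$, and (5) applies.

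In $H$, use (4) to write $g=kz\exp(a(g))k'$ and $h_j=k_jz_j\exp(w_ja(h_j))k_j'$. Set $b_0=kk_1^{-1}$ and $b_j=k_j'^{-1}k_{j+1}^{-1}$ for $0<j<d$. The remaining factor is
$$b_d=k_d'^{-1}\,(z_1\cdots z_d)^{-1}z\,\exp\Big(a(g)-\sum_jw_ja(h_j)\Big)\,k'.$$
Since $q(z)-\sum q(z_j)=q(g)-\sum q(h_j)+O(d)$, estimate (5) applies again. ∎

It remains to correct the errors in $J$. This need not be cheap for a single piece of a motion, but it is cheap for many pieces together.

**Lemma 10 (Lifting).** For every $\varepsilon\in(0,1)$ there is $M\in\mathbb N$ with the following property. Let $n\ge1$, and let $g_i,p_i\in\tilde G$, $1\le i\le M$, have length at most $n$ and satisfy $g_i\equiv p_i\pmod J$. Then there are $b_i\in\tilde G$ with
$$g_1\cdots g_M=b_1p_1\cdots b_Mp_M,\qquad\sum_i|b_i|\le\varepsilon Mn .$$

*Proof.* Lemma 21 in the appendix provides a finite chain of closed normal subgroups $J=J_0\supseteq J_1\supseteq\cdots\supseteq\{e\}$ of $\tilde G$. Each $A=J_\nu/J_{\nu+1}$ is a vector group, and the length in $\tilde G/J_{\nu+1}$ satisfies
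$$|t\alpha|\le C\sqrt T\,(1+|\alpha|)\qquad(\alpha\in A,\ T\ge1,\ 0\le t\le T). \tag{7}$$
We prove by induction on $\nu$ that the assertion holds with equality modulo $J_\nu$. For $\nu=0$ take $M=1$ and $b_1=e$.

Suppose that $M$ works modulo $J_\nu$ for $\varepsilon/2$. We show that $TM$ works modulo $J_{\nu+1}$ for $\varepsilon$ if the integer $T$ is large. Divide the indices into $T$ consecutive blocks of size $M$. For block $l$, let $u_l$ be the product of its $g_i$, and let $\pi_l$ be the product of its $b_ip_i$ from the induction hypothesis. In $\tilde G/J_{\nu+1}$ we have $u_l=\alpha_l\pi_l$, where $\alpha_l\in A$ and $|\alpha_l|\le3Mn$.

Conjugation by $\pi_1\cdots\pi_{l-1}$ is a linear map $\Phi_l$ of $A$. For arbitrary $\beta_l\in A$,
$$\beta_1\pi_1\cdots\beta_T\pi_T=\Big(\sum_l\Phi_l\beta_l\Big)\,\pi_1\cdots\pi_T .$$
By Carathéodory's theorem, the mean of the vectors $\Phi_l\alpha_l$ is a convex combination of at most $\dim A+1$ of them. So there are $t_l\in[0,T]$, at most $\dim A+1$ of which are nonzero, with $\sum\Phi_l\alpha_l=\sum\Phi_l(t_l\alpha_l)$. Consequently,
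$$u_1\cdots u_T=(t_1\alpha_1)\pi_1\cdots(t_T\alpha_T)\pi_T .$$

Lift $t_l\alpha_l$ to $\tilde G$ without changing its length, and merge it with the first insertion of block $l$. By (7), this adds at most $4C(\dim A+1)\sqrt T\,Mn$ to the total length. For large $T$, independent of $n$ and of the elements, this is at most $\varepsilon TMn/2$. The old insertions contribute at most $\varepsilon TMn/2$ as well. ∎

**Proposition 11 (Rearrangement).** For every $\varepsilon\in(0,1)$ there are $M\in\mathbb N$ and $\eta\in(0,1)$ with the following property. For $1\le i\le M$ and $1\le j\le d_i$, let $g_i,h_{ij}\in G$ and $w_{ij}\in W$ satisfy
$$1\le d_i\le\eta n,\qquad|g_i|\le n,\qquad\sum_j|h_{ij}|\le n,\qquad\Big\|\mu(g_i)-\sum_jw_{ij}\mu(h_{ij})\Big\|\le\eta n .$$
Then $g_1\cdots g_M$ is obtained from the word $h_{11}h_{12}\cdots h_{Md_M}$ by inserting elements of total length at most $\varepsilon Mn$ before, between and after its letters.

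*Proof.* Lift all elements to $\tilde G$ without changing their lengths. The vector $\Delta_i=\tilde\mu(g_i)-\sum_jw_{ij}\tilde\mu(h_{ij})$ has norm at most $Cn$ and lies within $\eta n$ of the span of $\tilde\mu(\Gamma)$.

Fix elements of $\Gamma$ whose images form a basis of this span. A product $\gamma_i$ of their powers satisfies $|\gamma_i|\le Cn$ and $\|\Delta_i-\tilde\mu(\gamma_i)\|\le\eta n+C$. Replace the lift $g_i$ by $\gamma_i^{-1}g_i$. Since $\eta n\ge1$, we now have $\|\Delta_i\|\le C\eta n$.

Apply Lemma 9 and lift the insertions to $\tilde G$. This turns $h_{i1}\cdots h_{id_i}$ into an element $p_i\equiv g_i\pmod J$. The insertions have total length at most $(C\eta+C_0\sigma+C_\sigma\eta)n$. Choosing first $\sigma$ and then $\eta$, we make this at most $\varepsilon n/2$.

Now $|g_i|,|p_i|\le C_1n$, where $C_1\ge1$ depends only on the group and its metric. Apply Lemma 10 with $\varepsilon/(2C_1)$ and $C_1n$ in place of $\varepsilon$ and $n$, and project to $G$. ∎

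## 5 Optimal Control with a Finite Library

### 5.1 Performance of a Given Library

**Theorem 12.** For every system and every library $F$ the following hold.

(a) $\rho(F)\ge[P:P_F]$.

(b) If $\rho(F)<\infty$, then $\rho(F)=[P:P_F]$.

(c) There is a finite set $F_0\subset G$, depending only on $G$, such that $\rho(F)<\infty$ whenever every element of $F_0$ is the displacement of a gait in $F$.

*Proof.* (a) Suppose that $V_S\le\rho V+C$, and let $p=\lim\mu(g_i)/c_i\in P_\infty$. By (2), $V(g_i^{-1},y^\star)\le c_i+C$. So $g_i$ is the displacement of a plan with at most $S$ phases and cost at most $\rho c_i+C$.

A phase along a gait with displacement $h$ and cost $c$ has a displacement $bh^mb'$, with $b,b'$ bounded, and costs at least $mc$. Since $m=O(c_i)$, we have $\mu(h^m)=m\lambda(h)+o(c_i)$. Maneuvers have bounded displacements. Lemma 6(2) therefore gives $\mu(g_i)\in\rho c_iP_F+o(c_i)$. Hence $p\in\rho P_F$, and $P\subseteq\rho P_F$.

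(b) By finiteness of $\rho(F)$, symmetry, (2) and Assumption 1, there are $S_0$ and $C_2$ such that, for all $b,y,y'$,
$$\text{a plan with at most }S_0\text{ phases and cost at most }C_2(1+|b|)\text{ steers }(e,y)\text{ to }(b,y'). \tag{8}$$
By (a), $[P:P_F]$ is finite. Fix $\rho>[P:P_F]$ and $\varepsilon\in(0,1)$, and take $M,\eta$ from Proposition 11.

Let $V(x)$ be large. Choose a motion from $x$ to $x^\star$ with cost $Mc\le V(x)+1$. Cut it into $M$ motions of cost $c$, with displacements $g_1,\dots,g_M$. By (6), $\mu(g_i)\in\rho cP_F+o(c)$.

Put $d=\dim\mathfrak d+1$. For each $i$, Carathéodory's theorem gives $d$ gaits in $F$, with displacements $h_j$ and costs $c_j$, elements $w_j\in W$, and $t_j\ge0$ such that
$$\mu(g_i)=\sum_{j=1}^dt_jw_j\lambda(h_j)+o(c),\qquad\sum_jt_jc_j\le\rho c .$$
The letters $h_{ij}=h_j^{\lfloor t_j\rfloor}$ then satisfy $\mu(g_i)=\sum_jw_j\mu(h_{ij})+o(c)$. Both $|g_i|$ and $\sum_j|h_{ij}|$ are at most $n=C_3c$, where $C_3$ does not depend on $\varepsilon$. So Proposition 11 applies once $c$ is large enough.

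Realize each letter by one gait phase. Realize each insertion by (8), which also adjusts the shape. The resulting plan steers $x$ to $x^\star$ with at most $S=Md+(Md+1)S_0$ phases. Its cost is at most
$$\rho Mc+C_2(Md+1+\varepsilon MC_3c)\le(\rho+C_2C_3\varepsilon)V(x)+C .$$
The states with bounded $V(x)$ are covered by (8). Thus $\rho(F)\le\rho+C_2C_3\varepsilon$. Let $\varepsilon\to0$ and then $\rho\to[P:P_F]$.

(c) Take $F_0$ from Lemma 20 in the appendix, and factorize $g^{-1}$ accordingly. Realize the powers by gait phases. Realize the bounded factors and the changes of shape by Assumption 1. This steers $x=(g,y)$ to $x^\star$ with boundedly many phases, at cost $O(1+|g|)=O(1+V(x))$. ∎

Since $\rho(F)\ge1$, the theorem also shows that $\mathfrak d\ne0$, and hence $r\ge1$.

**Example 13 (Rigid Motions and the Mobile Robot).** Let $G=\mathbb R^n\rtimes K_0$, with $K_0\subseteq SO(n)$ compact and connected. Then $\mathfrak d=\mathbb R^n$, the map $\mu$ is the translation part, and $W$ acts as $K_0$. Here $\rho(F)=[P:P_F]$ holds for every library. Indeed, $\mu(h^m)=m\lambda(h)+O(1)$, and every rotation is realized by boundedly many maneuvers. If $[P:P_F]<\infty$, then $n+1$ rotated gait phases therefore reach a bounded neighbourhood of any $g$ at cost $O(1+|g|)$. So $\rho(F)<\infty$.

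Consider the mobile robot with $\ell=1$ and $|u_1|\le1$. If $U$ contains $(1,0)$ and $(0,1)$, then $P$ is the unit disc and the straight trim alone has ratio one. This corresponds to *turn–move–turn*.

If $U=\{(1,1),(1,-1)\}$, all trims have zero drift, and every library of trims has infinite ratio. The slalom gait, which uses each control for a time $T<2\pi$, advances by $4\sin(T/2)$ at cost $2T$. Letting $T\to0$ shows that $P$ is again the unit disc. The ratio of the slalom is thus exactly $T/(2\sin(T/2))$.

**Remark 14.** In general, $S$ must grow as the factor approaches one. On the Heisenberg group, take $\dot x=u\in\mathbb R^2$, $\dot z=(x_1u_2-x_2u_1)/2$, $\|u\|\le1$ and $\ell=1$. Changing only $z$, by an amount $A>0$, costs $\sqrt{4\pi A}$. A plan of cost $c$ with at most $S\ge3$ phases encloses, up to $O(c)$, the signed area of the polygon through its switching points. By the isoperimetric inequality for polygons, no library achieves a factor below $\sqrt{(S/\pi)\tan(\pi/S)}>1$ with $S$ phases.

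### 5.2 Existence and Size of Near-Optimal Libraries

**Definition 15.** The group $G$ has *closed rotation orbits* if all orbits of $\theta(\tilde G)$ in $\mathfrak v$ are closed.

On the orthogonal complement of its fixed space, $\theta$ is a subquotient of the adjoint representation. The condition therefore holds for nilpotent and for semisimple groups. It also holds for identity components of real algebraic groups, because their algebraic representations have closed images. It fails for the Mautner group $\mathbb C^2\rtimes\mathbb R$, in which $t$ acts by $\operatorname{diag}(e^{it},e^{i\sqrt2t})$.

**Theorem 16.**

(a) Let $G$ have closed rotation orbits. For every system there is $C$ such that, for each $\varepsilon\in(0,1)$, some library with at most $C\varepsilon^{-(r-1)/2}$ gaits satisfies $\rho(F)\le1+\varepsilon$.

(b) If $G$ does not have closed rotation orbits, there are a system and $\varepsilon_0>0$ such that $\rho(F)\ge1+\varepsilon_0$ for every library.

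(c) If $G$ is a matrix group, there are a system and $C$ such that every library with $\rho(F)\le1+\varepsilon$, $\varepsilon\in(0,1)$, has at least $C^{-1}\varepsilon^{-(r-1)/2}$ gaits.

*Proof.* *Step 1: closing motions into gaits.* Assume closed rotation orbits. We show that every $p=\lim\mu(g_i)/c_i\in P_\infty$ is a limit of gait velocities. Lift $g_i$ to $\tilde G$ with the same length, and pass to a subsequence with $v(g_i)/c_i\to v_\infty$.

The orbit $\theta(Q)v_\infty$ is compact. By the open mapping theorem for transitive actions, the rotations of some compact subset of $Q$ already carry $v_\infty$ to every point of this orbit. We can thus choose bounded $b_i\in\tilde G$ such that $\theta(g_ib_i)$ fixes $v_\infty$. If the $H$-component of $g_i$ is $kz\exp(a(g_i))k'$, we take $(kk')^{-1}$ as the $H$-component of $b_i$. The $H$-component of $g_ib_i$ is then $kz\exp(a(g_i))k^{-1}$.

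Lemma 6(3) gives $\tilde\lambda(g_ib_i)=\tilde\mu(g_i)+o(c_i)$. Append to the $i$th motion a motion of bounded cost which realizes $b_i$ and restores the initial shape. The resulting gaits have velocities tending to $p$.

*Step 2: proof of (a).* We use an equivariant form of the polytope approximation of Dudley and of Bronshtein and Ivanov [6].

Let $p_0$ have an orbit of maximal dimension, and let $\Sigma$ be the orthogonal complement of the tangent space of this orbit at $p_0$. Then $\dim\Sigma=r$. Every orbit meets $\Sigma$, namely where it maximizes $\langle\cdot,p_0\rangle$. Let $P$ lie in the ball of radius $R$. For $\sigma\in(0,1)$, the sphere of radius $2R$ therefore has a $\sigma$-dense subset $\mathcal N$ consisting of at most $C\sigma^{1-r}$ orbits.

Let $\Pi$ be the nearest-point projection onto $P$, which is $W$-equivariant. Given a unit vector $\nu$, let $p\in P$ maximize $\langle\cdot,\nu\rangle$. Choose $\zeta\in\mathcal N$ within $\sigma$ of the point where the ray $p+t\nu$, $t\ge0$, meets the sphere. Put $p'=\Pi\zeta$ and $\nu'=(\zeta-p')/\|\zeta-p'\|$. Then $\|p-p'\|\le\sigma$, $\|\nu-\nu'\|\le C\sigma$ and $\langle p-p',\nu'\rangle\le0$. Hence
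$$\langle p-p',\nu\rangle\le\langle p-p',\nu-\nu'\rangle\le C\sigma^2 .$$

Write one point from each orbit in $\Pi\mathcal N$ as a convex combination of $0$ and at most $\dim\mathfrak d+1$ points of $WP_\infty$. By Step 1, each of these points is within $\sigma^2$ of the orbit of a gait velocity. Let $F$ consist of these gaits, together with gaits realizing $F_0$. The support functions of $P$ and $P_F$ differ by at most $C\sigma^2$. As $0$ is interior to $P$, we get $[P:P_F]\le1+C\sigma^2$ for small $\sigma$. Take $\sigma$ to be a small multiple of $\sqrt\varepsilon$ and apply Theorem 12.

*Step 3: a test system.* Let $\mathfrak v'$ be the orthogonal complement of $v(\Gamma)$ in $\mathfrak v$, and let $\mathfrak d'=\mathfrak v'\oplus\mathfrak a\subseteq\mathfrak d$. The group $G$ acts transitively and isometrically on $\mathfrak v'\times H/K$. The distance by which $g$ moves the base point is the norm of the projection of $\mu(g)$ to $\mathfrak d'$.

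Choose a left-invariant metric on $G$ for which the orbit map is a Riemannian submersion. Consider $\dot g=gu$ with $\|u\|\le1$ and $\ell=1$, where all motions of duration at most one are maneuvers. The orbit map does not increase lengths, and geodesics lift to motions of the same length. So $P$ projects onto the unit ball of $\mathfrak d'$.

Suppose that $\rho(F)\le1+\varepsilon$, and let $\nu\in\mathfrak d'$ be a unit vector. By Theorem 12(a), some point $p$ in the projected orbit of a velocity in $F$ satisfies $\langle p,\nu\rangle\ge1/(1+\varepsilon)$. Since $\|p\|\le1$,
$$\|p-\nu\|\le\sqrt{2\varepsilon}. \tag{9}$$

The remaining steps use the principal orbit theorem [4, Chapter IV]. For an orthogonal action of a compact Lie group, there is a subgroup $W_*$ such that every stabilizer contains a conjugate of $W_*$. The vectors whose stabilizer equals such a conjugate are called *principal*. They form an open dense set.

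*Step 4: proof of (c).* A connected semisimple matrix group has finite center. So $\Gamma$ contains a finite-index subgroup of the center of the Levi factor $H$. Hence the span of $\tilde\mu(\Gamma)$ contains $\mathbb R^s$, and $\mathfrak d'=\mathfrak d$.

Every orbit in the unit ball is the image of $W/W_*$ under a uniformly Lipschitz map. It is thus covered by $C\varepsilon^{-(\dim\mathfrak d-r)/2}$ balls of radius $\sqrt\varepsilon$. Covering the unit sphere by balls of radius $3\sqrt\varepsilon$ requires at least $C^{-1}\varepsilon^{-(\dim\mathfrak d-1)/2}$ balls. Now (c) follows from (9).

*Step 5: proof of (b).* Let $W_*$ now be the principal stabilizer of $W_1$ on $\mathfrak v$. Let $\chi$ be the projection of $W_1$ onto the torus $W_1/(LW_*)$. It is trivial on $L$ and on all conjugates of $W_*$.

If $\chi\circ\tau$ were onto, the normal subgroup $\theta(\tilde G)=\tau(N)\times L$ would be transitive on every $W_1$-orbit. Its orbits would then be closed. So $\chi\circ\tau$, viewed as a homomorphism on $\mathfrak v$, has a dense and noncompact image. Its kernel is therefore not cocompact, and spans a proper $W_1$-invariant subspace $\mathfrak u\subset\mathfrak v$. For $\gamma\in\Gamma$, the rotation $\theta(\gamma)$ acts trivially and so lies in $W_*$. Thus $v(\Gamma)\subseteq\mathfrak u$.

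Let $h\in\tilde G$, and let $p$ be the $\mathfrak v$-component of $\tilde\lambda(h)$. By Lemma 6(3), $\theta(h)$ fixes $p$, and $v(h)-p$ lies in the range of $\theta(h)-\mathrm{id}$. By invariance, $\tau$ is trivial on this range. If $p$ is principal, then
$$\chi(\tau(p))=\chi(\tau(v(h)))=\chi(\theta(h))=1,$$
so $p\in\mathfrak u$.

Hence $p$ always lies in the union $\Lambda$ of $\mathfrak u$ and the non-principal vectors. This is a closed, nowhere dense cone. It is invariant under $W_1$ and under translations by the span of $v(\Gamma)$. Consequently, the projections to $\mathfrak v'$ of all orbits of gait velocities lie in $\Lambda$, while some unit vector $\nu\in\mathfrak v'$ does not. By (9), $2\varepsilon\ge\operatorname{dist}(\nu,\Lambda)^2>0$. ∎

### 5.3 Comparison of Value Functions

The next result needs no condition on the rotation orbits. Consider two systems with the same group $G$ and with drift bodies $P_1,P_2$. Their shape spaces may differ. Write $V^{(1)}(g)$ and $V^{(2)}(g)$ for their value functions at $(g,y^\star)$, each with its own target shape.

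**Theorem 17.** For every noncompact connected Lie group $G$,
$$\limsup_{|g|\to\infty}\frac{V^{(1)}(g)}{V^{(2)}(g)}=[P_2:P_1].$$
In particular, the quotient tends to one if and only if $P_1=P_2$.

*Proof.* Suppose that $V^{(1)}\le\rho V^{(2)}+C$. Then every motion of the second system with cost $c$ has the same displacement as some motion of the first with cost at most $\rho c+C$. By (6), $P_2\subseteq\rho P_1$.

Conversely, let $P_2\subseteq\rho P_1$. Fix $\varepsilon$, take $M,\eta$ from Proposition 11, and let $\sigma>0$. Choose finitely many motions of the first system, with displacements $h_j$ and costs $c_j\ge1/\sigma$, such that every point of its set $P_\infty$ is within $\sigma$ of some $\mu(h_j)/c_j$.

Take a motion of the second system from $(g,y^\star)$ to its target, with cost $Mc\le V^{(2)}(g)+1$. Cut it into $M$ pieces of cost $c$, with displacements $g_i$. By (6) and Carathéodory's theorem, $\mu(g_i)$ is within $\sigma\rho c+o(c)$ of a sum $\sum t_jw_j\mu(h_j)$ with at most $\dim\mathfrak d+1$ terms, where $t_j\ge0$ and $\sum t_jc_j\le\rho c$.

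For the $i$th piece, use as letters $\lfloor t_j\rfloor$ separate copies of each $h_j$, and one copy of $e$. These are at most $\sigma\rho c+1$ letters. For small $\sigma$ and large $c$, Proposition 11 applies with $n=C_3c$, where $C_3$ is independent of $\varepsilon$ and $\sigma$. Realizing the insertions by (2) gives
$$V^{(1)}(g)\le\rho Mc+C\big(M(\sigma\rho c+1)+1+\varepsilon MC_3c\big),$$
with $C$ independent of $\varepsilon$ and $\sigma$. Let $|g|\to\infty$, then $\sigma\to0$, and then $\varepsilon\to0$. ∎

The theorem applies in particular to left-invariant Riemannian, sub-Riemannian and sub-Finsler distances.

## 6 Model Predictive Control with a Fixed Number of Phases

We use the free-time scheme of [13], modified so that exact minimizers are not required.

**Algorithm 18.** Let a library $F$, a number $S$, a sampling time $\delta>0$ and a state $x^0\ne x^\star$ be given. Set $\hat x=x^0$.

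1. Choose a plan from $\hat x$ to $x^\star$ with at most $S$ phases and cost at most $V_S(\hat x)+1$. If the unused part of the previous plan is cheaper, take that instead.
2. Follow the plan for the time $\delta$, or until it ends if this happens earlier. Let $\hat x$ be the state reached.
3. Stop if $\hat x=x^\star$. Otherwise return to Step 1.

**Theorem 19.** Let $\rho(F)<\rho<\infty$. There are $S$ and $C$ such that, for every $\delta>0$ and every $x^0$, Algorithm 18 is feasible at each step, stops after finitely many steps, and has closed-loop cost at most $\rho V(x^0)+C$. If $G$ has closed rotation orbits, then $\rho=1+\varepsilon$ is achieved with $O(\varepsilon^{-(r-1)/2})$ gaits.

*Proof.* Choose $S$ such that $V_S\le\rho V+C$ everywhere. Then Step 1 is always feasible. The unused part of a plan is again a plan with at most $S$ phases.

Let $c_i$ be the cost of the $i$th chosen plan, and let $c_i'$ be the cost of its implemented part. Step 1 ensures $c_{i+1}\le c_i-c_i'$. Summing gives $\sum c_i'\le c_0\le V_S(x^0)+1$. Every step that does not end at $x^\star$ has $c_i'\ge\delta\min\ell>0$, so the algorithm stops. The last assertion follows from Theorem 16(a), applied with $\varepsilon/2$. ∎

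## 7 Conclusions

For the systems of Section 2, choosing motion primitives for distant targets amounts to approximating a convex body from inside by orbits of a compact group. The dimension of this problem is fixed by the symmetry and does not depend on the number of shape variables. With closed rotation orbits, a finite library and a fixed number of phases give MPC any prescribed factor above one, up to an additive constant.

The results have several limits. We give no explicit values for $S$ and $C$, and the additive constant makes the bounds informative only far from the target. Obstacles that break the symmetry are excluded. The lower bounds concern plans, and replanning may give a cheaper closed loop. Finally, outside the groups of Example 13, we have not decided whether $[P:P_F]<\infty$ alone implies $\rho(F)<\infty$. If it does, the gaits realizing $F_0$ are unnecessary.

## Appendix

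### A Factorization and Distortion

The estimates below are of a standard type, see [8, 9, 17, 23]. We derive the forms that we need.

Let $N$ be any simply connected nilpotent Lie group. By Guivarc'h's estimate [17], see also [5, Section 2], the length in $N/N_{j+1}$ of $\alpha\in N_j/N_{j+1}$ satisfies
$$1+|\alpha|\asymp1+\|\alpha\|^{1/j}. \tag{10}$$
If $X_1,\dots,X_d$ generate the Lie algebra of $N$, it follows that
$$\text{every }x\in N\text{ is a product of boundedly many }\exp(tX_i)\text{ with }|t|\le C(1+|x|_N). \tag{11}$$
Indeed, let $x\in N_j$ have length $O(n)$, where $n\ge1$. By (10), its class modulo $N_{j+1}$ is a linear combination of $j$-fold brackets of the $X_i$, with coefficients $O(n^j)$. Each term is the class of an iterated commutator of elements $\exp(tX_i)$ with $t=O(n)$. Dividing by these commutators leaves an element of $N_{j+1}$ of length $O(n)$. Induction on $j$ gives (11).

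Next, for $X\in\mathfrak e$,
$$\log(2+\|X\|)\le C(1+|\exp X|). \tag{12}$$
To see this, take a faithful representation of $\mathfrak g$ by Ado's theorem and integrate it to $\tilde G$. The matrix of $\exp X$ has norm at most $e^{C|\exp X|}$. Elements of $[\mathfrak g,\mathfrak r]$ act nilpotently in every finite-dimensional representation. So the matrix of $X$ is a fixed polynomial in the matrix of $\exp X$, which proves (12). The same proof works in $\tilde G/E_j$, where $(E_j)$ is the lower central series of $E$.

Conversely, choose a basis $X_i$ of $\mathfrak e$ and elements $h_i$ with $\operatorname{Ad}(h_i^m)X_i\to0$. This convergence is exponential. In
$$\exp(tX_i)=h_i^{-m}\exp\big(t\operatorname{Ad}(h_i^m)X_i\big)h_i^m,$$
the middle factor is therefore bounded for some $m\le C\log(2+|t|)$. Apply (11) in $E$, where $\exp X$ has length at most $\|X\|$. We obtain that
$$\exp X\text{ is a product of boundedly many bounded factors and powers }h_i^{\pm m},\quad m\le C\log(2+\|X\|). \tag{13}$$

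**Lemma 20 (Factorization).** There are a finite set $F_0\subset G$ and a constant $C$ such that every $g\in G$ is a product of at most $C$ factors, each of which has length at most $C$ or equals $h^m$ with $h\in F_0$ and $0\le m\le C(1+|g|)$.

*Proof.* It suffices to treat $\tilde G$. For elements of $E$, use (12) and (13). A factorization modulo $E$ lifts to $\tilde G$ with a remainder in $E$ of length $O(1+|g|)$. So it remains to treat $H$ and $Q$. Factors $\exp(tX)$ with $t=O(1+|g|)$ and $X$ in a fixed finite set are admissible, since each is a power of $\exp(\pm X)$ times a bounded element.

For $H$, use (4). Expand $a(g)$ in a basis of $\mathfrak a$, and expand $z$ in generators of $Z$. By (F3) and Lemma 6(1), the coefficients can be taken to be $O(1+|g|)$.

For $Q$, the $L$-component is bounded, so consider $(x,\tau(x))$. Split the Lie algebra of $N$ as $\mathfrak n^\Theta\oplus\mathfrak n'$, where $\mathfrak n^\Theta$ is the fixed space of $\Theta$ and $\mathfrak n'$ is its invariant complement. Fix a basis adapted to this splitting. By (3) and (11), $x=\prod_j\exp(t_jX_j)$ in $N$, with boundedly many factors, basis vectors $X_j$, and $t_j=O(1+|g|)$.

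Let $x_j$ be the partial products, and put $y_j=\tau(x_{j-1})^{-1}(\exp t_jX_j)$. Then $(x,\tau(x))=\prod_j(y_j,\tau(y_j))$ in $Q$. If $X_j\in\mathfrak n^\Theta$, the $j$th factor is the value at $t_j$ of a fixed one-parameter subgroup of $Q$. If $X_j\in\mathfrak n'$, then $y_j$ has length $O(|t_j|)$ in the subgroup $N'$ generated by $\mathfrak n'$. By invariance, $\tau$ is trivial on $N'$, so $N'$ is also a subgroup of $Q$. Applying (11) in $N'$ finishes the proof. ∎

**Lemma 21 (Distortion).** There is a finite chain of closed normal subgroups $J=J_0\supseteq J_1\supseteq\cdots\supseteq\{e\}$ of $\tilde G$ whose successive quotients are vector groups satisfying (7).

*Proof.* Take the preimages of $N_2,N_3,\dots$, followed by $E=E_1,E_2,\dots$. For $A=N_j/N_{j+1}$ with $j\ge2$, estimates (3) and (10) give $1+|\alpha|\asymp1+\|\alpha\|^{1/j}$. For $A=E_j/E_{j+1}$, apply (13) to a lift of $\alpha$ of comparable norm, and apply (12) in $\tilde G/E_{j+1}$. This gives $1+|\alpha|\asymp\log(2+\|\alpha\|)$. In both cases (7) follows. ∎
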